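# Sharp Mini-batch Size Thresholds for the Variance of Gradients in Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Mini-batch stochastic gradient descent (SGD) is expected to produce less variable gradients when the mini-batch size $b$ grows. Qian and Klabjan conjectured that this holds in every iteration. For two-layer linear networks with Gaussian inputs they showed it above an unspecified threshold. We disprove the conjecture in their model and determine how the threshold grows with the input dimension $p$. At iteration $t$, with a small constant normalized learning rate $\eta$, the variance in the first layer decreases for $b\ge C^t(\eta p+\eta^2p^{3/2})$. The variance in the second layer decreases for $b\ge C^t\eta p$. The constant $C$ is absolute, and the exponents $3/2$ and $1$ of $p$ are both optimal. In particular, the conjecture holds for all $b\ge1$ when $\eta p$ is exponentially small in $t$. Neither the scale $1/p$ nor the exponential dependence on $t$ can be removed from this condition. We also give a threshold for linear networks of any depth.

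## 1 Introduction

Neural networks are usually trained by SGD, which estimates the gradient of the loss from a mini-batch of $b$ samples. If the weights are held fixed, the variance of this estimate is proportional to $1/b$. During training the weights are themselves random, and their distribution depends on $b$. It is therefore not obvious that a larger mini-batch gives a smaller variance at a given iteration.

Qian and Klabjan (2020a) conjectured that it does, when the initial weights and the learning rates are fixed. They proved this for linear regression. For two-layer linear networks with Gaussian inputs, they showed that the variance is a polynomial in $1/b$ without constant term. They deduced in their Theorem 5 that it decreases beyond some $b_0$. Their argument gives no bound on $b_0$, and their experiments suggest that $b_0=1$.

We show that $b_0$ can be arbitrarily large, and we find its worst-case order in the input dimension. The upper bounds rest on an expansion of SGD around gradient descent. Each homogeneous term is estimated only for $b\ge p$, where the sample covariance is well behaved. Polynomial interpolation then carries the estimates to smaller $b$. The main difficulty is that the leading coefficient of the variance can be very small, so every error term must be compared with that coefficient.

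Our contributions are the following.

- For two-layer networks we bound the threshold in each layer (Theorem 1). The bounds do not involve the hidden or output width, and they need no lower bound on any weight, gradient or singular value. They prove the conjecture for small learning rates (Corollary 1).
- We give a threshold for any depth and for learning rates of any size, in terms of the gradient descent trajectory (Theorem 2).
- We show that the conjecture can fail after a single step, in both layers at once (Theorem 3). After two steps it can fail at mini-batch sizes of order $p^{3/2}$ (Theorem 4). These examples match the exponents of $p$ in Theorem 1.
- We exhibit one $2\times2$ network for which the conjecture fails at all late iterations, under every constant or polynomially decaying schedule with learning rates at most one (Theorem 5).

Section 2 discusses earlier work and Section 3 states the results. Section 4 evaluates one counterexample numerically, and Section 5 lists open questions. All proofs are in Appendix A.

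## 2 Literature Review

The closest work is Qian and Klabjan (2020a), together with its later version (Qian and Klabjan, 2020b). The model, the conjecture and the polynomial representation in $1/b$ are theirs. For models that are linear in their parameters, Bordelon and Pehlevan (2021) show that the expected loss after a fixed number of steps does not increase with $b$. We know of no earlier bound on $b_0$ and no earlier counterexample in this model.

Several papers measure the variance of gradients during training, for example Faghri et al. (2020). Jastrzebski et al. (2020) point out two opposing effects of a smaller mini-batch. It averages fewer samples, but it can also steer SGD to regions where individual gradients vary less. Theorems 3 and 4 are rigorous instances in which the second effect wins.

Theoretical descriptions of mini-batch noise often concern fixed weights (Zantedeschi and Muthuraman, 2026) or the neighborhood of a minimum (Ziyin et al., 2022). Schmid and Murray (2026) follow the mean and covariance of the weights under a Gaussian closure. Our statements concern the exact discrete dynamics.

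Two ideas come from other fields. Controlling a random matrix expectation through its polynomial dependence on a reciprocal integer is in the spirit of the polynomial method of Chen et al. (2024). The rapid growth of moments behind Theorem 5 is the phenomenon found by Hutzenthaler et al. (2011) for the Euler scheme. We use the fact that its rate can depend on the rank of the first mini-batch.

## 3 Analysis

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. For a random vector or matrix, $\operatorname{var}(Z)=\mathbb E\|Z-\mathbb EZ\|^2$. We call a function of $b$ *decreasing* if it is strictly decreasing or identically zero.

A linear network with $L$ layers and teacher matrix $M$ has the population loss
$$\tfrac12\,\mathbb E_{x\sim\mathcal N(0,I_p)}\|(W_L\cdots W_1-M)x\|^2 .$$
In iteration $t$, online SGD draws fresh independent samples $x_{t,1},\dots,x_{t,b}$. Put
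$$S_t=\frac1b\sum_{j=1}^bx_{t,j}x_{t,j}^\top,\qquad \xi_t=S_t-I_p,\qquad E_t=W_{t,L}\cdots W_{t,1}-M .$$
The update is $W_{t+1,i}=W_{t,i}-\alpha_tg^b_{t,i}$, where
$$g^b_{t,i}=A_{t,i}S_tB_{t,i},\qquad A_{t,i}=(W_{t,L}\cdots W_{t,i+1})^\top E_t,\qquad B_{t,i}=(W_{t,i-1}\cdots W_{t,1})^\top .$$
Empty products are identity matrices. The initial weights and the learning rates $\alpha_t>0$ are deterministic and do not depend on $b$. We study
$$\mathcal V_{t,i}(b)=\operatorname{var}(g_{t,i}^b).$$
Since $\mathcal V_{0,i}(b)$ is proportional to $1/b$, we assume $t\ge1$.

A bar marks the corresponding quantity for gradient descent, in which every $S_s$ is replaced by $I_p$. Let $R>0$ satisfy $\|M\|_{\rm op}\le R^L$ and $\|\bar W_{s,i}\|_{\rm op}\le R$ for all $i$ and all $s\le t$. Define
$$\eta=R^{2L-2}\max_{s<t}\alpha_s,\qquad \kappa=\frac{\max_{s<t}\alpha_s}{\alpha_{t-1}} .$$
Thus $\kappa=1$ for a constant learning rate, and $\kappa=t$ when $\alpha_s\propto1/(s+1)$. No bound is imposed on the random iterates.

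### 3.1 A Criterion for Monotonicity

We first separate the noise of the current mini-batch from the noise already in the weights.

**Lemma 1.** For deterministic matrices $A$ and $B$,
$$b\,\mathbb E\|A\xi_tB\|^2=\|A\|^2\|B\|^2+\|AB\|^2. \tag{1}$$
Consequently, with $F=A_{t,i}B_{t,i}$ and $J=(A_{t,i}\otimes B_{t,i},\,F)$,
$$\mathcal V_{t,i}(b)=\frac1b\,\mathbb E\|J\|^2+\operatorname{var}(F). \tag{2}$$

Both $F$ and $J$ are polynomials in $\xi=(\xi_0,\dots,\xi_{t-1})$. Throughout, such polynomials take values in a Euclidean space and have coefficients independent of $b$. We write $\Phi^{(n)}$ for the homogeneous part of $\Phi$ of degree $n$. Lemma 2 identifies the powers of $1/b$ that each part can produce.

**Lemma 2.** If $\Phi$ is homogeneous of degree $N\ge1$, then $\mathbb E\Phi(\xi)$ is a linear combination of the powers $b^{-k}$ with $N/2\le k\le N-1$.

These two lemmas recover the polynomial representation of Qian and Klabjan. The proof of their Theorem 4 treats the $b$ summands of the gradient as uncorrelated given only the initial weights, which puts a factor $1/b$ on the last term of (2). The representation is unaffected, but we need the exact form (2).

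The next lemma turns estimates for $b\ge p$ into monotonicity on a range that may start far below $p$.

**Lemma 3.** Let $F$ and $J$ be polynomials in $\xi$ of degree at most $\Lambda$, where $\Lambda\ge2$. Define the numbers
$$\nu=\|J^{(0)}\|,\qquad \sigma^2=\min\Big\{b\operatorname{var}(F^{(1)}),\ \frac bp\operatorname{var}(J^{(1)})\Big\},$$
which do not depend on $b$. Suppose that $0<\eta\le1$, $\omega\ge1$ and $\Gamma\ge0$ satisfy
$$\max\big\{p\operatorname{var}(F^{(n)}),\ \mathbb E\|J^{(n)}\|^2\big\}\le(\Gamma\Lambda^n\eta^{n-1})^2\quad\text{for all }n\ge1,\ b\ge p, \tag{3}$$
$$\Gamma\le\omega(\sigma+\eta\nu). \tag{4}$$
Then $b^{-1}\mathbb E\|J\|^2+\operatorname{var}(F)$ is decreasing for $b\ge C_0\Lambda^{26}\omega\eta p$, where $C_0$ is absolute.

### 3.2 Thresholds for Linear Networks

For two layers, conditions (3) and (4) can be verified uniformly over all teachers and initial weights. This gives our main result.

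**Theorem 1.** There are absolute constants $c>0$ and $C\ge1$ such that the following holds for $L=2$, all widths, all $t\ge1$ and all $\eta\le c$.

1. $\mathcal V_{t,1}(b)$ is decreasing for $b\ge C^t\kappa\,(\eta p+\eta^2p^{3/2})$.
2. $\mathcal V_{t,2}(b)$ is decreasing for $b\ge C^t\kappa\,\eta p$.

The thresholds have no additive constant, so they fall below one when the learning rate is small.

**Corollary 1.** In the setting of Theorem 1, if $\eta p\le1/(2C^t\kappa)$, then $\mathcal V_{t,1}$ and $\mathcal V_{t,2}$ are decreasing for all $b\ge1$.

For small learning rates, $R$ can be read off the initial weights. Suppose that $R_0$ bounds their operator norms and $\|M\|_{\rm op}^{1/2}$. While the weights have norm at most $2R_0$, a gradient descent step moves each of them by at most $10\alpha_sR_0^3$. Hence $R=2R_0$ is admissible if $R_0^2\sum_{s<t}\alpha_s\le1/10$.

The same criterion applies to deeper networks and to large learning rates. The price is a factor that depends on the gradient descent iterate.

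**Theorem 2.** For every $L$ and $\eta_0>0$ there is $C=C(L,\eta_0)$ with the following property. If $\eta\le\eta_0$ and $\bar A_{t,i},\bar B_{t,i}\ne0$, then $\mathcal V_{t,i}(b)$ is decreasing for
$$b\ge C^t\,\eta\,p^{3/2}\,\frac{R^{L-1}\|E_0\|}{\|\bar A_{t,i}\|\,\|\bar B_{t,i}\|}.$$

### 3.3 Counterexamples and Sharpness

From now on $L=2$. The examples in Theorems 3 and 4 have $R=\kappa=1$ and a constant learning rate $\alpha=\eta$.

**Theorem 3.** Let all matrices be $p\times p$, and let $b_*$ be a positive integer.

1. Take $W_{0,1}=M=I$, $W_{0,2}=0$ and $\alpha=b_*/p$. As $b_*/p\to0$,
$$\mathcal V_{1,1}(b_*)/p\to0,\qquad \mathcal V_{1,1}(2b_*)/p\to1/16 .$$
2. Take $\alpha\le1$, $W_{0,1}=W_{0,2}=I$ and $M=(1-\epsilon)I$ with $\epsilon=2b_*/(\alpha p)$. As $b_*/(\alpha^2p)\to0$, we have $\mathcal V_{1,i}(b_*)/p\to0$ for $i=1,2$, while
$$\mathcal V_{1,1}(3b_*)/p\to64/729,\qquad \mathcal V_{1,2}(3b_*)/p\to64/81 .$$

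Enlarging the mini-batch can therefore multiply the variance by an arbitrarily large factor. With one more step, the variance can increase at mini-batch sizes much larger than the dimension.

**Theorem 4.** For every sufficiently small $\alpha>0$ there is $c_\alpha>0$ with the following property. For all large $p$, some network with one hidden unit and one output satisfies, at $b_*=\lceil c_\alpha p^{3/2}\rceil$,
$$\mathcal V_{2,1}(2b_*)>\mathcal V_{2,1}(b_*)+\mathcal V_{2,2}(b_*).$$

By continuity, these examples move to any later iteration if we prepend sufficiently small learning rates. This keeps $\kappa=1$ and $R$ arbitrarily close to $1$.

Fix $t\ge2$ and a small bound on $\eta$, and let $\kappa$ be bounded. The worst-case threshold then has order exactly $p^{3/2}$ for the first layer and for the total variance $\mathcal V_{t,1}+\mathcal V_{t,2}$. It has order exactly $p$ for the second layer. If instead $1/p\le\eta\le p^{-1/2}$, the worst-case threshold for the first layer has order exactly $\eta p$.

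The last example shows that small learning rates do not rescue the conjecture at late iterations.

**Theorem 5.** Let $W_{0,1}=W_{0,2}=I_2$ and $M=I_2-\Omega$, where $\Omega$ is the rotation by $\pi/2$. Suppose that $0<\alpha_s\le1$ and $\ell=\sum_{s\ge0}3^{-s}\log(1/\alpha_s)<\infty$. Then, for $t\ge2$, $i=1,2$ and an absolute constant $C$,
$$\log\frac{\mathcal V_{t,i}(2)}{\mathcal V_{t,i}(1)}\ge3^t\Big(\frac{2\log3}{3}\,t-2\ell-C\Big).$$

For large $t$, the constant learning rate $e^{-t/5}$ thus violates the conjecture at iteration $t$, and $R$ is bounded by the remark after Corollary 1. So $C^t$ in Corollary 1 cannot be replaced by $e^{o(t)}$. Theorem 3(1) with $b_*=1$ shows that the scale $\eta\asymp1/p$ in that corollary is also optimal.

## 4 Experiments

The example in Theorem 3(1) can be evaluated exactly, so we use no simulation. Nothing in the proofs depends on this section. Let $\theta=1/b$ and $\mathbb ES_0^k=m_kI$. Wick's formula gives
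$$m_2=1+(p+1)\theta,\qquad m_3=1+3(p+1)\theta+(p^2+3p+4)\theta^2,$$
$$m_4=1+6(p+1)\theta+(6p^2+17p+21)\theta^2+(p^3+6p^2+21p+20)\theta^3 .$$
In this example $g^b_{1,1}=\alpha S_0(\alpha S_0-I)S_1$, and hence
$$\mathcal V_{1,1}(b)=p\alpha^2\big[m_2(m_2-2\alpha m_3+\alpha^2m_4)-(1-\alpha m_2)^2\big].$$
We take $p=64$, the input dimension in the synthetic experiment of Qian and Klabjan, and $\alpha=1/64$.

| $b$ | 1 | 2 | 3 | 4 | 8 |
|---|---|---|---|---|---|
| $\mathcal V_{1,1}(b)$ | 2.53 | 3.82 | 3.19 | 2.37 | 0.91 |

Mini-batches of two or three samples give a larger variance than a single sample does.

## 5 Summary and Future Work

In two-layer linear networks, the variance of the stochastic gradient need not decrease with the mini-batch size. It does decrease above a threshold whose worst-case order is $p^{3/2}$ in the first layer and $p$ in the second. For sufficiently small learning rates it decreases for all mini-batch sizes.

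We have not determined the exact dependence on $\eta$ in two cases: the first layer when $p^{-1/2}\ll\eta\ll1$, and the second layer, where the threshold lies between the orders $\eta^2p$ and $\eta p$. Theorem 5 forces exponential dependence on $t$ in Corollary 1. It does not exclude a larger threshold that depends only on $p$, $R$ and $\sum_s\alpha_s$. The sharp exponent of $p$ for deeper networks is also open.

## Appendix A Proofs

The constant $C$ may change from line to line. We use three standard facts.

**(G1)** Let $m\le n$. With probability at least $1-2e^{-s^2/2}$, all singular values of an $n\times m$ standard Gaussian matrix lie within $\sqrt m+s$ of $\sqrt n$ (Davidson and Szarek, 2001). In particular, $\|S_t\|_{\rm op}$ has $L^q$ norm at most $Cq$ when $b\ge p$ and $q\ge1$.

**(G2)** A polynomial of degree at most two in Gaussian variables satisfies $\|\Phi\|_{L^q}\le(q-1)\|\Phi\|_{L^2}$ for $q\ge2$ (Janson, 1997). By Minkowski's inequality the same holds for vector-valued polynomials.

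**(G3)** A polynomial $\Phi$ of a standard Gaussian vector satisfies the Poincaré inequality $\operatorname{var}(\Phi)\le\mathbb E\|D\Phi\|_{\rm HS}^2$, where $D\Phi$ is the derivative and HS denotes the Hilbert–Schmidt norm (Boucheron et al., 2013).

### A.1 Proofs of Results in Section 3.1

**Proof of Lemma 1.** For $x\sim\mathcal N(0,I_p)$, Wick's formula gives
$$\mathbb E\|Axx^\top B\|^2=\mathbb E\big[\|Ax\|^2\|B^\top x\|^2\big]=\|A\|^2\|B\|^2+2\|AB\|^2 .$$
Subtracting $\|AB\|^2$ and averaging $b$ independent samples gives (1). Equation (2) is the law of total variance, conditioned on the first $t$ mini-batches. ∎

**Proof of Lemma 2.** Write $\Phi(\xi)=\tilde\Phi(\xi,\dots,\xi)$ with $\tilde\Phi$ multilinear. We have $\xi=b^{-1}\sum_{j\le b}Y_j$, where the tuples $Y_j=(x_{s,j}x_{s,j}^\top-I)_{s<t}$ are independent, identically distributed and centered. The value of $\mathbb E\tilde\Phi(Y_{j_1},\dots,Y_{j_N})$ depends only on the partition of $\{1,\dots,N\}$ given by equal indices, and it vanishes if some block is a singleton. A partition with $m$ blocks, $1\le m\le N/2$, has total weight $b^{-N}b(b-1)\cdots(b-m+1)$. This weight contains only the stated powers. ∎

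**Proof of Lemma 3.** Put $\theta=1/b$. We begin with an interpolation bound. Let $P$ be a polynomial in $\theta$ of degree less than $N\le2\Lambda$, with $\|P(1/b)\|\le A$ for $b=p,2p,\dots,Np$. Interpolate $w\mapsto P(w/p)$ at the nodes $1,\frac12,\dots,\frac1N$. They are at least $N^{-2}$ apart, so each Lagrange basis polynomial has coefficients of size at most $(2N^2)^{N-1}$. The coefficient of $\theta^k$ in $P$ therefore has norm at most
$$Ap^k(2N^2)^N\le Ap^k\Lambda^{5N}. \tag{5}$$

*The variances.* Set $\lambda=\Lambda^{26}\eta p$. Let $Z$ be either $F$ or $J/\sqrt p$, and write
$$\operatorname{var}(Z)=\sum_{n,n'\ge1}\operatorname{cov}(Z^{(n)},Z^{(n')})=\sum_{k\ge1}a_k\theta^k ,$$
where cov is the expected inner product of the centered variables. Let $N=n+n'$. By Lemma 2, the $(n,n')$ term contains $\theta^k$ only if $k+1\le N\le2k$. In particular,
$$a_1=b\operatorname{var}(Z^{(1)})=:\sigma_Z^2\ge\sigma^2 .$$

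By (3), the $(n,n')$ term is at most $\Gamma^2\Lambda^N\eta^{N-2}/p$ in absolute value when $b\ge p$. By (5), its coefficient of $\theta^k$ has size at most $\Gamma^2\Lambda^{6N}\eta^{N-2}p^{k-1}$. There are at most $\Lambda^2$ pairs, and for $k\ge2$ we have $N-2\ge k-1$ and $N\le4(k-1)$. Hence
$$|a_k|\le\Gamma^2\lambda^{k-1}\qquad(k\ge2).$$

We need a better lower bound on $a_2$. The pair $(2,2)$ contributes a nonnegative amount, because $\operatorname{var}(Z^{(2)})\ge0$ contains no power below $\theta^2$. The other contributing pairs are $(1,2)$, $(1,3)$ and their reverses. By Cauchy–Schwarz, each of these covariances has size at most $\sigma_Z\Gamma\Lambda^3\eta/p$ for $b\ge p$. So (5) gives
$$a_2\ge-\sigma_Z\Gamma\lambda .$$

Now regard $\theta>0$ as a real variable, and let $y=\lambda\theta\le1/2$. Then
$$\frac{d}{d\theta}\operatorname{var}(Z)\ge\sigma_Z^2-2\sigma_Z\Gamma y-C\Gamma^2y^2\ge\tfrac12\sigma^2-C\Gamma^2y^2 .$$
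In the same way,
$$\frac d{d\theta}\big(\theta\operatorname{var}(Z)\big)\ge\theta\big(\tfrac12\sigma^2-C\Gamma^2y^2\big).$$

*The mean.* Write $\mu(\theta)=\mathbb EJ=J^{(0)}+\sum_{k\ge1}\mu_k\theta^k$. Only the parts $J^{(n)}$ with $k+1\le n\le2k$ contribute to $\mu_k$. Thus (3) and (5) give $\|\mu_k\|\le\Gamma\lambda^k$, and
$$\frac d{d\theta}\big(\theta\|\mu\|^2\big)=\|\mu+\theta\mu'\|^2-\|\theta\mu'\|^2\ge\tfrac12\nu^2-C\Gamma^2y^2 .$$

*Conclusion.* The function in the lemma equals $\theta\|\mu\|^2+p\theta\operatorname{var}(J/\sqrt p)+\operatorname{var}(F)$. With $Q=\nu^2+(1+p\theta)\sigma^2$, its derivative in $\theta$ is at least
$$\tfrac12Q-C(1+p\theta)\Gamma^2y^2 .$$
Since $\eta^2(1+p\theta)\le2$, condition (4) gives $(1+p\theta)\Gamma^2\le4\omega^2Q$. For a large absolute $C_0$, the derivative is therefore at least $Q/4$ whenever $\omega y\le1/C_0$. This is positive unless $\nu=\sigma=0$. In that case $\Gamma=0$ and the function vanishes identically. ∎

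### A.2 Proofs of Results in Section 3.2

Divide the weights by $R$ and the teacher by $R^L$, and multiply the learning rates by $R^{2L-2}$. This multiplies all gradients by one constant. We may thus assume $R=1$ and $\eta=\max_{s<t}\alpha_s$.

Below, $\Lambda$ denotes a quantity of the form $C^t$ that may change from line to line. Constants are absolute for Theorem 1 and depend only on $L$ and $\eta_0$ for Theorem 2.

Let $X=(X_0,\dots,X_{t-1})$ be complex symmetric matrices, and put $|X|=\max_s\|X_s\|_{\rm op}$. Run the iteration with $\alpha_sS_s$ replaced by $T_s=\alpha_sI+X_s$, taking transposes without conjugation. The choice $X=0$ gives gradient descent, and $X_s=\alpha_s\xi_s$ gives SGD. The polynomials $F$ and $J$ have degree at most $(2L)^{t+1}$ in $X$.

On sets bounded in operator norm, one step is Lipschitz in that norm with a dimension-free constant. By induction there is $r=C^{-t}\le1$ such that all weights up to time $t$ have operator norm at most $2$ on
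$$\mathcal D=\{X:|X|\le r\}.$$
For any polynomial $\Phi$, Cauchy's estimate for $z\mapsto\Phi(zX)$ on the circle $|z|=r/|X|$ gives
$$\|\Phi^{(n)}(X)\|\le(|X|/r)^n\sup_{\mathcal D}\|\Phi\|\qquad\text{for all }X. \tag{6}$$
For SGD with $b\ge p$, fact (G1) bounds the $L^q$ norm of $|X|$ by $Ctq\eta$. Therefore
$$\big\|(|X|/r)^n\big\|_{L^4}\le(\Lambda\eta)^n\qquad\text{for }0\le n\le(2L)^{t+1}. \tag{7}$$

**Proof of Theorem 1.** Write $U_s=W_{s,1}$ and $V_s=W_{s,2}$, and put
$$G_s=V_s^\top E_s,\qquad H_s=E_sU_s^\top,\qquad K_s=E_s^\top E_s .$$
For the first layer, $F=G_t$ and, up to an isometry, $J=\sqrt{p+1}\,G_t$. For the second layer, $F=H_t$ and $J=(E_t\otimes U_t^\top,H_t)$. The iteration gives
$$\begin{aligned}
U_{s+1}&=U_s-G_sT_s,\qquad V_{s+1}=V_s-E_sT_sU_s^\top,\\
E_{s+1}&=E_s-V_sV_s^\top E_sT_s-E_sT_sU_s^\top U_{s+1},\\
G_{s+1}&=G_s-V_s^\top V_sG_sT_s-G_sT_sU_s^\top U_{s+1}-U_sT_sE_s^\top E_{s+1}.
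\end{aligned}\tag{8}$$

*Step 1: the gradient descent trajectory.* Define
$$u_s=\|\bar U_s\|,\quad \gamma_s=\|\bar G_s\|,\quad f_s=\|\bar E_s\|,\quad e_s=\|\bar E_s\|_{\rm op},\quad k_s=\|\bar K_s\|,\quad \rho_s=\gamma_s+\eta u_se_s^2 .$$
Note that $e_s\le2$ and $k_s\le4\sqrt p$. These letters without a subscript refer to time $t-1$.

By (8) at $X=0$, one step changes every Schatten norm of $\bar E_s$ by a factor in $[1-2\eta,1+2\eta]$. This applies to $f_s$, $e_s$ and $\sqrt{k_s}$. Moreover,
$$|u_{s+1}-u_s|\le\eta\gamma_s,\qquad|\gamma_{s+1}-\gamma_s|\le2\eta\gamma_s+2\eta u_se_s^2 .$$
For small $\eta$ these inequalities imply
$$\rho_s\le C(\gamma_{s+1}+\eta u_se_s^2),\qquad \rho_s\le C\rho_{s+1},\qquad u_s+\gamma_s\le C(u_{s+1}+\gamma_{s+1}).$$
The second bound follows from the first by inserting $u_s\le u_{s+1}+\eta\rho_s$ and $e_s\le2e_{s+1}$. Iterating, and using $u_s\le u+\Lambda\rho$, we obtain
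$$\max_{s<t}(u_sk_s+\sqrt p\,\gamma_s)\le\Lambda(uk+\sqrt p\,\rho),\qquad \rho\le C(\gamma_t+\eta ue^2), \tag{9}$$
$$f_0(u_0+\gamma_0)\le\Lambda f_t(u_t+\gamma). \tag{10}$$

*Step 2: condition (3) for the first layer.* Put $P_s=V_s^\top V_s$, $N_s=V_s^\top M$ and $Z_s=(U_s,P_s,N_s)$. Then
$$G_s=P_sU_s-N_s,\qquad K_s=U_s^\top P_sU_s-U_s^\top N_s-N_s^\top U_s+M^\top M,$$
$$P_{s+1}=P_s-G_sT_sU_s^\top-U_sT_sG_s^\top+U_sT_sK_sT_sU_s^\top,$$
$$N_{s+1}=N_s-U_sT_s(U_s^\top N_s-M^\top M).$$
So $Z_{s+1}=\Psi(Z_s,T_s)$, where $\Psi$ is a fixed sum of matrix products. On $\mathcal D$ all factors have bounded operator norm. Telescoping each product gives, in Frobenius norm,
$$\|Z_{s+1}-\bar Z_{s+1}\|\le C\|Z_s-\bar Z_s\|+\|\Psi(\bar Z_s,T_s)-\Psi(\bar Z_s,\alpha_sI)\| .$$

The last term is the effect of one perturbed step from the gradient descent iterate. That step changes $\bar U_{s+1}$ by $-\bar G_sX_s$ and changes $\bar V_{s+1}$ by $\Delta=-\bar E_sX_s\bar U_s^\top$. The resulting changes in $P$ and $N$ are sums of terms $B^\top\Delta$ and their transposes, with $B\in\{\bar V_{s+1},\Delta,M\}$.

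Each such $B$ has the form $\bar V_sB_1+\bar E_sB_2$ with $\|B_1\|_{\rm op},\|B_2\|_{\rm op}\le1$. For the teacher this is $M=\bar V_s\bar U_s-\bar E_s$. Also $\bar V_s^\top\Delta=-\bar G_sX_s\bar U_s^\top$ and $\bar E_s^\top\Delta=-\bar K_sX_s\bar U_s^\top$. It follows that on $\mathcal D$
$$\|G_t-\bar G_t\|\le\Lambda Y(X),\qquad Y(X)=\sum_{s<t}\big(\|\bar G_sX_s\|+\|\bar K_sX_s\bar U_s^\top\|\big).$$
Since $Y(zX)=|z|Y(X)$, Cauchy's estimate on $|z|=r/|X|$ gives
$$\|G_t^{(n)}(X)\|\le\Lambda Y(X)(|X|/r)^{n-1}\qquad\text{for all }X\text{ and }n\ge1 .$$
For SGD, (1), (G2) and (9) give $\|Y\|_{L^4}\le\Lambda\Gamma_1/\sqrt b$, where
$$\Gamma_1=\eta(uk+\sqrt p\,\rho).$$
By Hölder's inequality and (7), $\|G_t^{(n)}\|_{L^2}\le\Gamma_1\Lambda^n\eta^{n-1}/\sqrt p$ for $b\ge p$. This proves (3) with $\Gamma=\Gamma_1$.

*Step 3: condition (4) for the first layer.* For a linear function $\Phi$ of $\xi_{t-1}$, write $[\Phi]=(b\,\mathbb E\|\Phi\|^2)^{1/2}$. By (1),
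$$\|A\|\|B\|\le[A\xi_{t-1}B]\le\sqrt2\,\|A\|\|B\|. \tag{11}$$
The linear part of a polynomial in $\xi$ is a sum of independent centered terms, one for each mini-batch. We can therefore bound $\sigma$ from below using only the term in $\xi_{t-1}$, which we mark by $\delta$.

In this step and in Step 5, we abbreviate $\xi=\xi_{t-1}$ and $a=\alpha_{t-1}=\eta/\kappa$. The matrices $U,V,E,G,K$ are those of gradient descent at time $t-1$, and primes denote gradient descent at time $t$. We have
$$\delta U=-aG\xi,\qquad\delta V=-aE\xi U^\top,\qquad\delta E=-a(V'G\xi+E\xi U^\top U'),$$
$$\delta G=-a\big(U\xi E^\top E'+V'^\top V'G\xi+V'^\top E\xi U^\top U'\big).$$
Here $V'^\top E=G-aUK$ has norm at most $\rho$. Furthermore,
$$E^\top E'-K=-a(G^\top G+KU^\top U'),\qquad 0\preceq G^\top G\preceq K .$$
So this difference has Frobenius norm at most $2\eta k$ and operator norm at most $2\eta e^2$.

Apply (11) and the triangle inequality to $\delta G$. Then do the same for $(\delta G)w$, where $w$ is a unit top eigenvector of $K$. Since $\sigma\ge[\delta G]\ge[(\delta G)w]$, we get
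$$(1-2\eta)uk\le\sigma/a+C\sqrt p\,\rho,\qquad(1-2\eta)ue^2\le\sigma/a+C\rho .$$
For small $\eta$, the second inequality and (9) give $\rho\le C(\gamma_t+\eta\sigma/a)$. As $\nu=\sqrt{p+1}\,\gamma_t$, the first inequality then gives
$$\Gamma_1\le C\eta\big(\nu+(1+\eta\sqrt p)\sigma/a\big)\le C\kappa(1+\eta\sqrt p)(\sigma+\eta\nu).$$
Lemma 3 with $\omega=C\kappa(1+\eta\sqrt p)$ proves part 1.

*Step 4: condition (3) for the second layer.* Let $h=u_0+\gamma_0$ and $\Gamma_2=\eta f_0h$. By (8), on $\mathcal D$ and for $s\le t$,
$$\|E_s\|\le\Lambda f_0,\qquad\|U_s\|+\|G_s\|\le\Lambda h .$$
Since $\|G_s\|\le2\|E_s\|$, we also have $\|G_s\|\le\Lambda\min(f_0,h)$. Thus $\|J\|\le\Lambda f_0h$ on $\mathcal D$, and (6) and (7) give the required bound on $J^{(n)}$.

For $F=H_t$, differentiate with respect to $X_s$ in a symmetric direction $Q$. The derivatives of $U_{s+1}$ and $V_{s+1}$ are $-G_sQ$ and $-E_sQU_s^\top$. By the product rule, each later step multiplies the number of terms by at most a constant. So the derivative of $H_t$ is a sum of at most $\Lambda$ terms. Up to sign and transposition, each has the form
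$$\Pi_1E_s\,Q\,U_s^\top\Pi_2\qquad\text{or}\qquad\Pi_1G_s\,Q\,\Pi_2 .$$
Here $\Pi_1,\Pi_2$ are products of at most $Ct$ of the matrices $U_j,V_j,E_j,T_j$ and their transposes. On $\mathcal D$ they have operator norm at most $\Lambda$.

The map $Q\mapsto AQB$ has Hilbert–Schmidt norm at most $\|A\|\|B\|$. A term of the first form therefore contributes at most $\Lambda f_0h$.

In a term of the second form, the rows of $\Pi_2$ are indexed by input coordinates. Its columns are indexed by hidden or output units, because $H_t$ has no input index. Hence $\Pi_2$ contains a factor $U_j^\top$ or $E_j^\top$, and $\|\Pi_2\|\le\Lambda\max(f_0,h)$. Since $\|G_s\|\le\Lambda\min(f_0,h)$, this term also contributes at most $\Lambda f_0h$.

We conclude that $\|DH_t\|_{\rm HS}\le\Lambda f_0h$ on $\mathcal D$. Applying (6) to $DH_t$ gives
$$\|D(H_t^{(n)})(X)\|_{\rm HS}\le\Lambda f_0h\,(|X|/r)^{n-1}.$$
The derivative of the map from the Gaussian samples to $X$ has operator norm at most $2\eta(\max_s\|S_s\|_{\rm op}/b)^{1/2}$. By (G3), (G1) and (7), for $b\ge p$,
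$$\operatorname{var}(H_t^{(n)})\le\frac{4\eta^2}{b}\,\mathbb E\Big[\max_s\|S_s\|_{\rm op}\,\|D(H_t^{(n)})\|_{\rm HS}^2\Big]\le\frac{(\Gamma_2\Lambda^n\eta^{n-1})^2}{p}.$$
This proves (3) with $\Gamma=\Gamma_2$.

*Step 5: condition (4) for the second layer.* Now $\nu\ge f_tu_t$, and $\gamma\le f\le2f_t$. We have
$$\delta H=-a\big(E'\xi G^\top+V'G\xi U'^\top+E\xi U^\top U'U'^\top\big),$$
so (11) gives $[\delta H]\ge a(f_t\gamma-C\nu)$.

The first component of $\delta J$ is $E'\otimes\delta U^\top+\delta E\otimes U'^\top$. By (11), $[\delta U]\ge a\sqrt p\,\gamma$ and $[\delta E]\le Ca\sqrt p\,f_t$. Hence $[\delta J]\ge a\sqrt p\,(f_t\gamma-C\nu)$.

Together these bounds give $f_t\gamma\le\sigma/a+C\nu$. By (10),
$$\Gamma_2\le\Lambda\eta(\nu+f_t\gamma)\le\Lambda\kappa(\sigma+\eta\nu).$$
Lemma 3 with $\omega=\Lambda\kappa$ proves part 2. ∎

**Proof of Corollary 1.** Since $\eta p\le1$, we have $\eta^2p^{3/2}\le\eta p$. Both thresholds in Theorem 1 are therefore at most one. ∎

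**Proof of Theorem 2.** Telescoping the product of the layers writes $E_{s+1}-E_s$ as a sum of $L$ products. Each contains a factor $E_s$, and its other factors have bounded operator norm on $\mathcal D$. So $\|E_t\|\le\Lambda\|E_0\|$ on $\mathcal D$. Since $B_{t,i}$ has $p$ rows, on $\mathcal D$ we get
$$\|F\|\le\Lambda\|E_0\|,\qquad\|J\|\le\Lambda\sqrt p\,\|E_0\| .$$
Let $\eta'=\min(\eta,1)$, so that $\eta\le\max(1,\eta_0)\eta'$. By (6) and (7), condition (3) holds with $\eta'$ in place of $\eta$ and with $\Gamma=\eta'\sqrt p\,\|E_0\|$.

Condition (4) holds with $\omega=\Lambda\sqrt p\,\|E_0\|/\nu$, and $\omega\ge1$ by the bound on $J$ at $X=0$. Finally, $\nu\ge\|\bar A_{t,i}\|\|\bar B_{t,i}\|$. Lemma 3 gives the claim. ∎

### A.3 Proofs of Results in Section 3.3

We keep the notation $U_s,V_s,E_s,G_s,H_s$. For two layers, (2) reads
$$\begin{aligned}
\mathcal V_{t,1}&=\frac{p+1}b\,\mathbb E\|G_t\|^2+\operatorname{var}(G_t),\\
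\mathcal V_{t,2}&=\frac1b\,\mathbb E\big[\|E_t\|^2\|U_t\|^2+\|H_t\|^2\big]+\operatorname{var}(H_t).
\end{aligned}\tag{12}$$

**Proof of Theorem 3.** Let $b/p\to0$. The matrix $S_0$ has $p-b$ zero eigenvalues. By (G1), the others equal $(p/b)(1+o(1))$, where the largest error tends to zero in every $L^q$. Let $Y=(ab/p)S_0$ with $a$ fixed. For polynomials $\phi$ of bounded degree and with bounded coefficients, it follows that
$$\|\phi(Y)\|^2=(p-b)\phi(0)^2+b\big(\phi(a)^2+o(1)\big), \tag{13}$$
again with $o(1)$ in every $L^q$.

For part 1, take $b\in\{b_*,2b_*\}$ and $Y=\alpha S_0$, so that $a=b_*/b$. Then $U_1=I$, $V_1=Y$ and $G_1=Y(Y-I)$. By (13), $\operatorname{var}(G_1)=O(b)=o(p)$, and (12) gives
$$\mathcal V_{1,1}(b)/p\to a^2(a-1)^2 .$$
Substitute $a=1$ and $a=1/2$.

For part 2, take $b\in\{b_*,3b_*\}$ and $Y=\alpha\epsilon S_0$, so that $a=2b_*/b$. Then
$$U_1=V_1=I-Y,\qquad E_1=\epsilon I-2Y+Y^2,\qquad G_1=H_1=(I-Y)E_1 .$$
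The hypothesis gives $b/p\to0$, $\epsilon\to0$ and $p\epsilon^2=o(b)$. By (13), in every $L^q$,
$$\|U_1\|^2/p\to1,\qquad\|E_1\|^2/b\to a^2(a-2)^2,\qquad\|G_1\|^2/b\to a^2(a-1)^2(a-2)^2 .$$
By (12),
$$\mathcal V_{1,1}(b)/p\to a^2(a-1)^2(a-2)^2,\qquad\mathcal V_{1,2}(b)/p\to a^2(a-2)^2 .$$
Substitute $a=2$ and $a=2/3$. ∎

**Proof of Theorem 4.** Let $m\in\mathbb R^p$ be a unit vector and $M=m^\top$. In this proof we write $U_s=u_s^\top$ with $u_s\in\mathbb R^p$, $V_s=v_s\in\mathbb R$, and $\varepsilon_s=v_su_s-m$. The iteration is
$$u_{s+1}=u_s-\alpha v_sS_s\varepsilon_s,\qquad v_{s+1}=v_s-\alpha u_s^\top S_s\varepsilon_s .$$
Take $u_0=m$ and $v_0\in[-3\alpha,-3\alpha/2]$.

Write $A\approx B$ if $\|A-B\|_{L^q}\le C_qb^{-1/2}$ for every $q$, uniformly in $p$, in $b\ge p$, in $v_0$ and in small $\alpha$. By (G1), the iterates up to time $2$ are bounded in every $L^q$. If $w,w'$ are vectors that are bounded in every $L^q$ and independent of $\xi_s$, then (1) and (G2) give $w^\top\xi_sw'\approx0$.

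Let $d=\alpha v_0(1-v_0)$ and $\zeta=\xi_0m$. Then
$$u_1=(1+d)m+d\zeta,\qquad v_1\approx\bar v_1=v_0+\alpha(1-v_0).$$
Put $\tau=m^\top S_0m\approx1$. Conditioning on the components of the samples along $m$ shows that
$$\zeta=(\tau-1)m+\sqrt{\tau/b}\;z,$$
where $z$ is a standard Gaussian vector in $m^\perp$. Hence $m^\top\zeta\approx0$ and $\|\zeta\|^2\approx p/b$. It follows that
$$m^\top u_2\approx m^\top u_1-\alpha v_1(v_1m^\top u_1-1)\approx m^\top\bar u_2,$$
$$v_2\approx v_1-\alpha\big(v_1\|u_1\|^2-m^\top u_1\big)\approx\bar v_2+\mu\,\frac pb,\qquad\mu=-\alpha\bar v_1d^2 .$$

We have $\bar v_1=v_0+\alpha+O(\alpha^2)$ and $\bar v_2=v_0+2\alpha+O(\alpha^2)$. For small $\alpha$, therefore, $\mu\ge\alpha^6/2$ throughout the interval for $v_0$, and $\bar v_2$ has opposite signs at its endpoints. Since $p/b_*\to0$, for large $p$ the intermediate value theorem gives a $v_0$ with
$$\bar v_2+\mu p/b_*=0 .$$
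Fix this $v_0$.

At $b=b_*$ we have $v_2\approx0$. So $G_2=v_2\varepsilon_2^\top\approx0$ and $H_2=v_2\|u_2\|^2-m^\top u_2\approx-m^\top\bar u_2$. By (12), with an absolute constant $C$,
$$\mathcal V_{2,1}(b_*)+\mathcal V_{2,2}(b_*)\le C/b_* .$$

At $b=2b_*$ we have $v_2\approx-\mu p/(2b_*)$. As $p\to\infty$, $b_*^{-1/2}=o(p/b_*)$, and $\|\varepsilon_2\|\to1$ in every $L^q$. By (12),
$$\mathcal V_{2,1}(2b_*)\ge(1-o(1))\frac p{2b_*}\Big(\frac{\mu p}{2b_*}\Big)^2\ge(1-o(1))\frac{\alpha^{12}}{32c_\alpha^2\,b_*}.$$
Choosing $c_\alpha$ to be a small multiple of $\alpha^6$ completes the proof. ∎

**Proof of Theorem 5.** We have $E_0=\Omega$ and $U_1=V_1=I-\alpha_0\Omega S_0$. Hence
$$E_1=\Omega-2\alpha_0\Omega S_0+\alpha_0^2(\Omega S_0)^2 .$$

*Upper bound for $b=1$.* Here $S_0=xx^\top$ and $x^\top\Omega x=0$, so the last term vanishes. Let
$$\lambda_s=1+\|S_s\|_{\rm op},\qquad r_s=\max(1,\|U_s\|_{\rm op},\|V_s\|_{\rm op}).$$
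Then $r_1\le\lambda_0$ and $\|E_1\|_{\rm op}\le2\lambda_0$, so $r_2\le2\lambda_0^2\lambda_1$. For every $s$ we have $\|E_s\|_{\rm op}\le3r_s^2$. Thus both $r_{s+1}$ and $\|g^1_{s,i}\|_{\rm op}$ are at most $3r_s^3\lambda_s$, and
$$\|g^1_{t,i}\|\le C^{3^t}\lambda_0^{2\cdot3^{t-1}}\prod_{s=1}^t\lambda_s^{3^{t-s}} .$$
Each exponent of a $\lambda_s$ is at most $3^t$, and these exponents sum to at most $\frac76\,3^t$. The $\lambda_s$ are independent and satisfy $\mathbb E\lambda_s^n\le(Cn)^n$. Therefore
$$\log\mathcal V_{t,i}(1)\le\tfrac73\,t\,3^t\log3+C3^t. \tag{14}$$

*Lower bound for $b=2$.* As polynomials in the Gaussian samples, $U_s$ and $V_s$ have degree at most $3^s-1$, and $g^2_{t,i}$ has degree at most $n=3^{t+1}-1$. Let hats denote the homogeneous parts of these degrees. Then $\hat U_1=\hat V_1=-\alpha_0\Omega S_0$, and for $s\ge1$,
$$\hat g_{s,1}=\hat V_s^\top\hat V_s\hat U_sS_s,\qquad\hat g_{s,2}=\hat V_s\hat U_sS_s\hat U_s^\top,$$
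$$\hat U_{s+1}=-\alpha_s\hat g_{s,1},\qquad\hat V_{s+1}=-\alpha_s\hat g_{s,2}.$$

Let $w_s=2^{-s-3}$. Evaluate these polynomials at the point where the two samples of step $s$ are $\sqrt{2w_s}$ times the coordinate vectors. At this point $S_s=w_sI$, and the vector of all samples has norm at most one. Every hatted matrix is then a multiple of an orthogonal matrix, so operator norms multiply. After rescaling the point to a unit vector $z$, we obtain
$$\|\hat g_{t,i}(z)\|\ge\prod_{s=0}^t(\alpha_sw_s)^{3^{t-s}}\ge e^{-(\ell+C)3^t}.$$

Let $\mathbf x$ be the Gaussian vector of all samples, and let $\mathrm{He}_n$ be the monic Hermite polynomial of degree $n$. Gaussian integration by parts gives
$$\mathbb E\big[g^2_{t,i}\,\mathrm{He}_n(\langle z,\mathbf x\rangle)\big]=\mathbb E\big[\partial_z^ng^2_{t,i}\big]=n!\,\hat g_{t,i}(z),$$
where the superscript $2$ is the mini-batch size. The variable $\mathrm{He}_n(\langle z,\mathbf x\rangle)$ has mean zero and variance $n!$. By Cauchy–Schwarz, $\mathcal V_{t,i}(2)\ge n!\,\|\hat g_{t,i}(z)\|^2$. Since $n!\ge(n/e)^n$,
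$$\log\mathcal V_{t,i}(2)\ge3t\,3^t\log3-(2\ell+C)3^t .$$
Subtracting (14) proves the theorem. ∎
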